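\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ham}{\mathcal{H}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\title{A Mean Field Game System with Only Atomless Equilibria and a Related Doubling Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Mean Field Games on $\R^d$ with Brownian noise, local monotone couplings of linear growth, a square integrable initial density and a drift bounded by one. No convexity in the control is assumed. Each player draws a feedback at random, independently of the initial position and of the noise. We prove that countably many feedbacks suffice for an equilibrium in every such game if and only if the initial density is doubling at some fixed scale. For every other initial density, for instance a Gaussian, we construct a game with drift $|u|u$ and convex Lagrangian in which no equilibrium gives positive probability to any feedback. For log-Lipschitz initial densities, the entropy needed in the worst game tends to $(d+1)\log (d+1)-d\log d$ as the horizon $T$ tends to $0$, and it is at most $\log (1+T)+O(1)$. An explicit example needs $\log (1+T)$.
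\end{abstract}

\section{Introduction}

In the Mean Field Game (MFG) theory of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}, an equilibrium is usually a single feedback shared by the whole population. The general existence results for such a feedback assume some convexity in the control. Without it, the population may have to divide into groups that use different feedbacks. We determine how fine this division has to be.

Consider a player who chooses a Borel feedback $u:Q_T=(0,T)\times \R^d\to U_0$, moves according to
$$dX(t)=f(t,X(t),u(t,X(t)))\,dt+\sqrt2\,dW(t),\qquad X(0)\sim\rho_0,$$
and, given the density $\rho$ of the population, minimizes
$$\mathbb E\int_0^T\big[L(t,X,u(t,X))+G_r(t,X,\rho(t,X))\big]dt+\mathbb E\,G^0_r\big(X(T),\rho(T,X(T))\big).$$
Here $G$ and $G^0$ are convex in their last variable. The Hamiltonian and the set of optimal velocities are
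$$\Ham(t,x,q)=\max_{u\in U_0}\{f(t,x,u)\cdot q-L(t,x,u)\},$$
$$A(t,x,q)=\{f(t,x,u);\ u\text{ attains this maximum}\}.$$
If all the players use one feedback, with drift $v$, the MFG system reads
\begin{equation}\label{mfg}
\left\{\begin{array}{l}
\partial_t\rho-\Delta\rho+\nabla\cdot(v\rho)=0,\qquad v\in A(t,x,\nabla p),\\[1mm]
\partial_tp+\Delta p+\Ham(t,x,\nabla p)\in G_r(t,x,\rho),\\[1mm]
\rho(0)=\rho_0,\qquad -p(T)\in G^0_r(x,\rho(T)).
\end{array}\right.
\end{equation}
It is the optimality system of the problem
$$\underset{u}{\text{Minimize}}\ \ J(u)=\int_{Q_T}\big[L(t,x,u)\rho^u+G(t,x,\rho^u)\big]dx\,dt+\int_{\R^d}G^0(x,\rho^u(T))\,dx,\leqno({\bf P})$$
where $\rho^u(t)$ is the density of $X(t)$.

Ani\c ta \cite{A} extended the approach of Barbu \cite{B} to drifts that are nonlinear in $u$, with $f=|u|u$ as an example. Theorem 3.1 of \cite{A} solves (P) for such a drift when $L$ is convex both in $u$ and in the velocity $f(t,x,u)$. The second requirement is the last clause of hypothesis (H6)$'$ there, and it plays no part in the uniqueness argument of \cite[Theorem 5.1]{A}. One may therefore hope to remove it, perhaps at the price of allowing a few feedbacks instead of one.

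We show that even countably many feedbacks may not be enough, and that this depends on the tails of $\rho_0$. An equilibrium will be a probability law on optimal feedbacks, sampled independently of $X(0)$ and $W$. The relevant condition is that there exist $R,C_0>0$ such that
$$\int_{B(x,2R)}\rho_0\le C_0\int_{B(x,R)}\rho_0\qquad\text{for all }x\in\R^d.\leqno({\bf D})$$
It holds for $\rho_0=ce^{-|x|^\beta}$ if and only if $\beta\le1$, and it fails for every compactly supported density. We work under hypotheses (A1)--(A3) below, which essentially say that $\rho_0\in L^2$, $|f|\le1$, $\sup_u|L|\in L^2$, and the couplings grow at most linearly. Our results are the following.
\begin{itemize}
\item If (D) holds, every game has an equilibrium made of a sequence of feedbacks with geometric weights (Theorem \ref{count}).
\item If (D) fails, there is a game with $f=|u|u$, $L$ convex in $u$ and $G$ strictly convex whose equilibria are all atomless (Theorem \ref{main}). For a Gaussian $\rho_0$, this game satisfies every hypothesis of \cite[Theorem 3.1]{A} except the last clause of (H6)$'$.
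\item If $\log\rho_0$ is Lipschitz, the entropy needed in the worst game tends to $(d+1)\log(d+1)-d\log d$ as $T\to0$. It is at most $\log(1+T)+C$, and at least $\log(1+T)$ for an explicit $\rho_0$ (Theorem \ref{entropy}).
\end{itemize}

We recall what is known without convexity. Lacker \cite[Corollary 3.8]{L} proved, for nonlocal couplings, that relaxed Markovian equilibria exist, and obtained ordinary ones under Filippov's convexity condition. Relaxed controls can be approximated by ordinary ones; see \cite{DPT} and, for a recent version, \cite{LW}. Osborne and Smears \cite{OS} studied the system with $v\in\partial_q\Ham$ on bounded domains, and pointed out that players in the same state may have to act differently. These works do not count the feedbacks in an exact equilibrium. For finite Markov decision processes, finitely many deterministic policies suffice \cite{FR}. For diffusions, arbitrary mixtures come from the description of extreme occupation measures, as in \cite[Chapter 3]{ABG}. We know of no earlier result showing that the mixture may have to be atomless, or relating this to the initial density.

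The mechanism is the following. Suppose that the players may wait or move at unit speed, and that in equilibrium only a small fraction of them moves. A group sharing one feedback acts as a block at each point, so it has to wait if it is larger than this fraction. If (D) fails, an arbitrarily small flux can remove almost all of the population from some regions, and there is then no room for the waiting group.

Section 2 contains estimates for the Fokker-Planck equation. Equilibria with countably many feedbacks are built in Section 3, and the atomless example in Section 4. Section 5 deals with the entropy, and Section 6 with the scope of the results.

\vspace{3mm}
\noindent{\bf Conventions and notations.}
\begin{itemize}
\item $\W=L^2(0,T;H^1(\R^d))\cap W^{1,2}([0,T];H^{-1}(\R^d))$.
\item $\B$ is the unit ball of $L^\infty(Q_T;\R^d)$ with the weak$*$ topology, which is compact and metrizable.
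\item $\Gamma(t,x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$ and $\gamma(t)=\Gamma(t)*\rho_0$.
\item $G_r$ and $G_r^0$ are subdifferentials, and $e_1,\dots,e_d$ is the canonical basis.
\end{itemize}
Pointwise relations are understood almost everywhere and selections are measurable. For the standard selection theorems we refer to \cite[Chapter 14]{RW}. The constant $C$ may change from line to line.

\section{Analysis of a linear Fokker-Planck equation. Comparison of densities}

Throughout the paper we assume that
\begin{itemize}
\item[\bf (A1)] $\rho_0$ is a probability density and $\rho_0\in L^2(\R^d)$.
\end{itemize}
For $b\in L^\infty(Q_T;\R^d)$, let $\rho[b]\in\W$ be the weak solution to
$$\partial_t\rho-\Delta\rho+\nabla\cdot(b\rho)=0,\qquad\rho(0)=\rho_0.$$
We use the following facts from \cite[Theorem 2.1 and the first part of the proof of Theorem 3.1]{A}. The solution exists, is unique, and is a probability density at each time. On $\B$, the map $b\mapsto\rho[b]$ is bounded into $\W$ and continuous into $L^2(Q_T)$.

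Set $Kj(t)=-\int_0^t\nabla\cdot(\Gamma(t-s)*j(s))\,ds$. Then
\begin{equation}\label{K}
\|Kj(t)\|_{L^2}\le C\int_0^t(t-s)^{-1/2}\|j(s)\|_{L^2}\,ds,
\end{equation}
so $K$ has arbitrarily small norm on $L^2(Q_T)$ with a suitable exponential weight in time. Hence $\rho[b]$ is the only solution in $L^2(Q_T)$ to
\begin{equation}\label{mild}
\rho=\gamma+K(b\rho),
\end{equation}
and it is the sum of the corresponding Neumann series. If $Y=X(0)+\sqrt2W$, Girsanov's formula gives
$$\rho[b](t,x)=\gamma(t,x)\,\mathbb E[Z^b_t\mid Y(t)=x],$$
$$Z_t^b=\exp\Big(\frac12\int_0^tb(s,Y)\cdot dY-\frac14\int_0^t|b(s,Y)|^2ds\Big).$$
In particular $\rho[b]>0$. For $0<\delta<1$ we have
$$Z_t^{(1-\delta)b+\delta c}=(Z_t^b)^{1-\delta}(Z_t^c)^\delta\exp\Big(\frac{\delta(1-\delta)}4\int_0^t|b-c|^2(s,Y)\,ds\Big),$$
and the conditional H\"older inequality yields
\begin{equation}\label{holder}
\rho[(1-\delta)b+\delta c]\le e^{\delta(1-\delta)T\|b-c\|^2_{L^\infty}/4}\,\rho[b]^{1-\delta}\rho[c]^\delta.
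\end{equation}

Let $M_T\in[1,+\infty]$ be the least constant such that $\rho[b]\le M_T\,\rho[c]$ in $Q_T$ whenever $|b|,|c|\le2$.

\begin{theorem}\label{comp}
{\rm(i)} If {\rm(D)} holds, then $M_T<+\infty$.

{\rm(ii)} If $\log\rho_0$ is $k$-Lipschitz, then $M_T\le e^{C(1+T)}$ with $C=C(d,k)$, and $M_T\to1$ as $T\to0$. Moreover, for fixed $T$, the ratios $\rho[b]/\rho_0$ with $|b|\le2$ lie between two positive constants.

{\rm(iii)} If {\rm(D)} fails, then $\nabla\log\gamma(T)$ is unbounded.
\end{theorem}

\begin{proof}
We start with a pointwise upper bound (sharp kernel bounds for bounded drifts are given in \cite{QZ}). Let $N$ be a standard Gaussian vector in $\R^d$, and put
$$c_d=\mathbb E\big[(1+|N|)e^{|N|^2/4}\big],\qquad m=8c_d,\qquad\Psi(t,x)=\Gamma(t,x)e^{m|x|+3m^2t}.$$
For $t=r+s$, the function $z\mapsto\Gamma(r,x-z)\Gamma(s,z)/\Gamma(t,x)$ is the density of $sx/t+\sqrt{2rs/t}\,N$. Since $m\sqrt{2r}|N|\le2m^2r+|N|^2/4$, we obtain
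$$\int_{\R^d}|\nabla\Gamma(r,x-z)|\Psi(s,z)\,dz\le c_d\Psi(t,x)\,e^{-m^2r-m|x|r/t}\Big(\frac{|x|}{2t}+\frac1{\sqrt{2r}}\Big).$$
The integral of the right-hand side over $r>0$ is at most $2c_d\Psi/m=\Psi/4$. Summing the Neumann series of (\ref{mild}) gives
\begin{equation}\label{upper}
\rho[b](t)\le2\,\Psi(t)*\rho_0\qquad\text{if }|b|\le2.
\end{equation}
Also, (\ref{holder}) gives $\gamma^2\le e^{2T}\rho[b]\rho[-b]$. Thus a bound $\rho[b]\le P\gamma$ for all $|b|\le2$ implies that
\begin{equation}\label{lower}
\rho[b]\ge e^{-2T}P^{-1}\gamma,\qquad M_T\le e^{2T}P^2.
\end{equation}

(i) Write $\nu(x,r)=\int_{B(x,r)}\rho_0$. By (D), $\nu(x',R)\le C_0\nu(x,R)$ when $|x-x'|\le R$. Iterating and covering, we get $\nu(x,r)\le Ce^{Cr}\nu(x,R)$ for all $r$. For $t\le T$ and $|z|\ge R$,
$$\Gamma(t,z)\le\Gamma(t,Re_1)\,e^{-(|z|^2-R^2)/4T}.$$
Summing over annuli, the contribution of $\{|x-y|\ge R\}$ to $(\Psi(t)*\rho_0)(x)$ is at most $C\Gamma(t,Re_1)\nu(x,R)\le C\gamma(t,x)$. The contribution of $B(x,R)$ is at most $e^{mR+3m^2T}\gamma(t,x)$. We conclude by (\ref{upper}) and (\ref{lower}).

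(ii) From $e^{-k|z|}\le\rho_0(x-z)/\rho_0(x)\le e^{k|z|}$ we get $\Psi(t)*\rho_0\le Ce^{Ct}\rho_0$ and, by Jensen's inequality, $\gamma(t)\ge e^{-k\sqrt{2dt}}\rho_0$. Together with (\ref{upper}) and (\ref{lower}), this bounds $M_T$ and $\rho[b]/\rho_0$. For $t\le1$ it also gives $|\rho[b]-\gamma|=|K(b\rho[b])|\le C\sqrt t\,\gamma$, so $M_T\to1$.

(iii) Suppose that $\log\gamma(T)$ is Lipschitz. Since $\nu(x',1)\le C\gamma(T,x')$, a covering gives $\nu(x,r)\le Ce^{Cr}\gamma(T,x)$. Hence, for a large $R$ independent of $x$, the set $\{|x-y|\ge R\}$ contributes at most one half of the integral defining $\gamma(T,x)$. It follows that $\nu(x,2R)\le C\gamma(T,x)\le C'\nu(x,R)$, which is (D).
\end{proof}

\section{Existence of an equilibrium with countably many feedbacks}

Given $\rho_0$ and $T$, a \emph{game} is a collection $(U_0,f,L,G,G^0)$ such that:
\begin{itemize}
\item[\bf (A2)] $U_0\subset\R^\ell$ is compact and nonempty; $f$ and $L$ are Borel on $Q_T\times U_0$; $f$ is continuous and $L$ is lower semicontinuous in $u$; $|f|\le1$ and $\sup_u|L(\cdot,\cdot,u)|\in L^2(Q_T)$.
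\item[\bf (A3)] $G(t,x,r)$ and $G^0(x,r)$ are finite, measurable and convex in $r\in\R$. Their subgradients are bounded in modulus by $C|r|+\beta(t,x)$ and $C|r|+\beta_0(x)$ respectively, with $\beta,\beta_0\in L^2$.
\end{itemize}
These conditions follow from (H3)--(H5) and (H6)$'$ of \cite{A} when $|f|\le1$, which can be arranged by a parabolic rescaling. The sets $A(t,x,q)$ are compact, $\Ham$ is convex and $1$-Lipschitz in $q$, and $\partial_q\Ham=\conv A$.

We call $p\in\W$ a \emph{costate} for $\rho\in\W$ if
\begin{equation}\label{HJ}
\partial_tp+\Delta p+\Ham(t,x,\nabla p)=\eta,\qquad p(T)=-\eta_0,
\end{equation}
for some selections $\eta\in G_r(t,x,\rho)$ and $\eta_0\in G_r^0(x,\rho(T))$. Testing (\ref{HJ}) with $\rho[c]$, $c\in\B$, gives
\begin{equation}\label{dual}
\int_{Q_T}\eta\rho[c]+\int_{\R^d}\eta_0\rho[c](T)+\int_{\R^d}p(0)\rho_0=\int_{Q_T}\big(\Ham(t,x,\nabla p)-c\cdot\nabla p\big)\rho[c].
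\end{equation}
Since $\rho^u>0$, this shows that a feedback $u$ minimizes the individual cost $\int_{Q_T}(L+\eta)\rho^u+\int_{\R^d}\eta_0\rho^u(T)$ if and only if it attains the maximum in $\Ham(t,x,\nabla p)$. By Filippov's selection lemma, the drifts of the optimal feedbacks are exactly the selections of
$$A_p(t,x)=A(t,x,\nabla p(t,x)).$$
We identify feedbacks that have the same drift. This can only create atoms and decrease entropy, so it strengthens our lower bounds.

For a Borel probability measure $\mu$ on $\B$, define in $L^2(Q_T)$
$$\rho_\mu=\int_\B\rho[v]\,\mu(dv),\qquad j_\mu=\int_\B v\rho[v]\,\mu(dv).$$
By (\ref{mild}), $\rho_\mu=\gamma+Kj_\mu$, so $\rho_\mu=\rho[j_\mu/\rho_\mu]$.

\begin{definition}
The measure $\mu$ is an \emph{equilibrium} if $\rho_\mu$ has a costate $p$ such that $\mu$-almost every $v$ is a selection of $A_p$.
\end{definition}

Dirac equilibria correspond to the solutions of (\ref{mfg}). An atom of mass $w$ is a feedback shared by a fraction $w$ of the population.

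Let $\B_p$ be the set of selections of $\conv A_p$, a closed subset of $\B$. We call $(b,p)$ a \emph{relaxed solution} if $b\in\B_p$ and $p$ is a costate for $\rho[b]$. The map $b\mapsto b\rho[b]$ is continuous into $L^2$ with the weak topology, and it is injective by (\ref{mild}). It is therefore a homeomorphism of $\B_p$ onto a compact metrizable set $\mathcal C_p$, which is convex by (\ref{mild}). In particular, every equilibrium gives a relaxed solution $(j_\mu/\rho_\mu,p)$. By Carath\'eodory's theorem, each $b\in\B_p$ has a measurable representation
\begin{equation}\label{cara}
b=\sum_{i=0}^d\theta_iv_i,\qquad v_i\in A_p,\quad\theta_i\ge0,\quad\sum_{i=0}^d\theta_i=1,\quad\theta_0\ge\frac1{d+1}.
\end{equation}

The next lemma adapts known arguments, namely the fixed point method of \cite{L} and the extreme point method of \cite{ABG}. We prove it because our hypotheses are different.

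\begin{lemma}\label{exist}
Every game has a relaxed solution and an equilibrium.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of $(b,\eta,\eta_0)$ with $b\in\B$ and $\|\eta\|_{L^2},\|\eta_0\|_{L^2}\le R$, with the weak$*$ topology. For such a triple, (\ref{HJ}) has a unique solution $p\in\W$, because $\Ham$ is Lipschitz in $q$ and $\Ham(\cdot,\cdot,0)\in L^2$. Associate with the triple all the selections of
$$\partial_q\Ham(t,x,\nabla p)\times G_r(t,x,\rho[b])\times G^0_r(x,\rho[b](T)).$$
For large $R$, they form a nonempty convex subset of $\mathcal K$.

Consider a convergent sequence in $\mathcal K$. The densities $\rho[b_n]$ converge in $L^2(Q_T)$ and weakly in $\W$. By (\ref{mild}), $\rho[b_n](T)$ is bounded in $H^{1/2}$, so it converges in $L^2_{loc}$. The functions $p_n$ are bounded in $\W$ and in $L^2(0,T';H^2)$ for each $T'<T$. By Aubin's lemma and uniqueness for (\ref{HJ}), $\nabla p_n\to\nabla p$ in $L^2_{loc}(Q_T)$. The three subgradient inequalities, integrated against nonnegative test functions, therefore pass to the limit. So the graph is closed, and the Kakutani--Fan--Glicksberg theorem gives a relaxed solution.

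Fix its costate $p$. Let $b\in\B_p$ not be a selection of $A_p$, and put $\rho=\rho[b]$. By (\ref{cara}), the field $c=(v_0-b)/(d+1)$ is not identically zero and $b\pm c\in\B_p$. By (\ref{K}) and the contraction principle, there is $z\in L^2(Q_T)$ with
$$z=K\big(bz+c(\rho-|z|)^+\big).$$
We may write $(\rho-|z|)^+=\vartheta_\pm(\rho\pm z)$ with $0\le\vartheta_\pm\le1$. Then $b_\pm=b\pm\vartheta_\pm c\in\B_p$, and $\rho\pm z=\rho[b_\pm]$ by (\ref{mild}). The two fluxes $b_\pm\rho[b_\pm]$ have mean $b\rho$. They are distinct, since otherwise $z=0$ and then $c\rho=0$. Thus every extreme point of $\mathcal C_p$ comes from a selection of $A_p$. By Choquet's theorem, the flux of the relaxed solution is the barycenter of a probability measure on these extreme points. The corresponding measure on $\B_p$ is an equilibrium.
\end{proof}

\begin{theorem}\label{count}
Assume {\rm(D)}. Then every game has an equilibrium
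\begin{equation}\label{geo}
\mu=\sum_{n\ge1}\lambda(1-\lambda)^{n-1}\delta_{v^n}
\end{equation}
with $\lambda=1/((d+1)M_T)$. If $\log\rho_0$ is $k$-Lipschitz, there is also an equilibrium of this form with $\lambda=c_0/(1+T)$, where $c_0=c_0(d,k)\in(0,1)$.
\end{theorem}

\begin{proof}
Let $(b^1,p)$ be a relaxed solution. We claim that for each $b\in\B_p$, written as in (\ref{cara}), there is a measurable index $i=i(t,x)$ such that $v=v_i$ satisfies
\begin{equation}\label{room}
\lambda\rho[v]\le\theta_i\,\rho[b].
\end{equation}

Assume this for the moment. Then $b\rho[b]-\lambda v\rho[v]$ is a combination of $v_0,\dots,v_d$ with nonnegative coefficients whose sum is $\rho[b]-\lambda\rho[v]$. It therefore equals $\tilde b\,(\rho[b]-\lambda\rho[v])$ for some $\tilde b\in\B_p$, and (\ref{mild}) gives
$$\rho[b]=\lambda\rho[v]+(1-\lambda)\rho[\tilde b].$$
We iterate from $b^1$, as in the convex series expansions of Aron and Lohman \cite{AL}. After $n$ steps the remainder is $O((1-\lambda)^n)$ in $L^2$. We obtain a measure (\ref{geo}) with $\rho_\mu=\rho[b^1]$, which is an equilibrium.

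For $\lambda=1/((d+1)M_T)$, the claim holds with $i=0$.

Now let $\log\rho_0$ be $k$-Lipschitz and put $\delta=1/(1+T)$. At each point, transfer to $\theta_0$ all the weights $\theta_i<\delta/(2d)$, $i\ge1$. This gives new weights $\theta_i'$ and a drift $b'=\sum\theta_i'v_i$ such that $|b'-b|\le\delta$, and $\theta_i\ge\delta/(2d)$ wherever $\theta_i'>0$. Apply (\ref{holder}) with $c=b+(b'-b)/\delta$. By Theorem \ref{comp}(ii),
$$\rho[b']\le e^{1/4}M_T^\delta\,\rho[b]\le C_1\rho[b],\qquad C_1=C_1(d,k)\ge1.$$

Divide $Q_T$ by a grid of side $\varepsilon$. By Lyapunov's convexity theorem, there is a measurable index $i$ with $\theta_i'>0$ such that, for $v=v_i$, the field $\phi=(v-b')\rho[b']$ has integral zero on each cell. Extend $\phi$ by zero, and note that $|\phi|\le C_T\rho_0$. The operator $K$ is a space-time convolution with $-1_{(0,T)}\nabla\Gamma$, which belongs to $L^1(e^{k|x|}dx\,dt)$. Replacing this kernel by a $C_c^\infty$ kernel at distance $\sigma$ in that space changes $K\phi$ by at most $C_T\sigma\rho_0$. For the smooth kernel, the cancellation on the cells gives the bound $C_{\sigma,T}\,\varepsilon\rho_0$. Hence $\|K\phi/\rho_0\|_{L^\infty}\to0$ as $\varepsilon\to0$.

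The difference $z=\rho[v]-\rho[b']$ solves $z=K\phi+K(vz)$. Thus the bounded function $y(t)=\|z(t)/\rho_0\|_{L^\infty}$ satisfies
$$y(t)\le\|K\phi/\rho_0\|_{L^\infty}+C_T\int_0^t(t-s)^{-1/2}y(s)\,ds.$$
By Gronwall's inequality, $z/\rho_0\to0$ uniformly. For small $\varepsilon$ we get $\rho[v]\le2\rho[b']\le2C_1\rho[b]$, and (\ref{room}) holds with $\lambda=\delta/(4dC_1)$.
\end{proof}

\section{A game with only atomless equilibria}

Call a game a \emph{model game} if $U_0$ is the closed unit ball of $\R^d$, $f=|u|u$, $L$ is convex and continuous in $u$, $G$ is a strictly convex quadratic polynomial in $r$, and $G^0$ is linear in $r$.

\begin{theorem}\label{main}
Let $d\ge1$, $T>0$, and let $\rho_0$ satisfy {\rm(A1)}. The following are equivalent:
\begin{itemize}
\item[\rm(a)] $\rho_0$ satisfies {\rm(D)};
\item[\rm(b)] every game has an equilibrium concentrated on a countable set;
\item[\rm(c)] every model game has an equilibrium with at least one atom.
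\end{itemize}
\end{theorem}

We need two lemmas. The first prescribes the density and the costate. Its proof is the Lasry--Lions argument, in the form used in \cite[Theorem 4.1]{A}.

\begin{lemma}\label{design}
Let $U_0,f,L$ satisfy {\rm(A2)}, and let $p^*\in\W$ be such that
$$\eta^*=\partial_tp^*+\Delta p^*+\Ham(t,x,\nabla p^*)\in L^2(Q_T).$$
Let $b^*\in\B_{p^*}$, $\rho^*=\rho[b^*]$, and
\begin{equation}\label{G}
G(t,x,r)=\tfrac12(r-\rho^*(t,x))^2+\eta^*(t,x)\,r,\qquad G^0(x,r)=-p^*(T,x)\,r.
\end{equation}
Then every equilibrium $\mu$ has costate $p^*$ and satisfies
$$\rho_\mu=\rho^*,\qquad\nabla\cdot(j_\mu-b^*\rho^*)=0.$$
\end{lemma}

\begin{proof}
The pair $(b^*,p^*)$ is a relaxed solution. Let $(b,p)$ be any relaxed solution and $\rho=\rho[b]$. Then $\eta=\eta^*+\rho-\rho^*$ and $p(T)=p^*(T)$. Write (\ref{dual}) for $p$ and $p^*$, with $c=b$ and $c=b^*$, and take the alternating sum:
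\begin{align*}
\int_{Q_T}(\rho-\rho^*)^2={}&\int_{Q_T}\rho\,\big[\Ham(\nabla p)-\Ham(\nabla p^*)-b\cdot\nabla(p-p^*)\big]\\
&+\int_{Q_T}\rho^*\big[\Ham(\nabla p^*)-\Ham(\nabla p)-b^*\cdot\nabla(p^*-p)\big].
\end{align*}
Both brackets are nonpositive, because $b$ and $b^*$ are subgradients. So $\rho=\rho^*$, and $p=p^*$ by uniqueness for (\ref{HJ}). The last assertion follows by subtracting the Fokker-Planck equations.
\end{proof}

Now let $f=|u|u$ on the unit ball. Write $u=(u_1,u')$ and $\nabla=(\partial_1,\nabla')$, and choose
\begin{equation}\label{L}
p^*=e^{-1/t}\gamma,\qquad L(t,x,u)=|\partial_1p^*(t,x)|\,|u|+|\nabla'p^*(t,x)|\,|u'|.
\end{equation}
The function $p^*$ is smooth, and it and each of its derivatives are bounded in $L^1\cap L^\infty$ uniformly in $t$. For $t>0$, $\partial_1\gamma(t)$ is real analytic and not identically zero. Hence $e=\operatorname{sign}(\partial_1\gamma)e_1$ is a unit vector almost everywhere. We have
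$$f(u)\cdot\nabla p^*-L=|u|\big(u_1\partial_1p^*-|\partial_1p^*|\big)+\big(|u|\,u'\cdot\nabla'p^*-|u'||\nabla'p^*|\big).$$
Both terms are nonpositive, and their sum vanishes exactly at $u=0$ and $u=e$. Therefore
$$\Ham(t,x,\nabla p^*)=0,\qquad A_{p^*}=\{0,e\}.$$
For a measurable $\theta:Q_T\to[0,1]$, let $\mathcal G_\theta$ be the model game given by (\ref{L}) and (\ref{G}) with $b^*=\theta e$.

\begin{lemma}\label{wait}
Suppose that an equilibrium of $\mathcal G_\theta$ has an atom of mass $w$. If $\theta\rho^*\le\varepsilon\gamma$ in $Q_\tau$ for some $0<\varepsilon<w$ and $\tau\le T$, then $\rho^*\ge w\gamma$ in $Q_\tau$.
\end{lemma}

\begin{proof}
Let $\mu$ be the equilibrium and $v$ the atom. By Lemma \ref{design}, the field $j_\mu-\theta\rho^*e$ is divergence free. It is also square integrable and parallel to $e_1$, so it vanishes. Since $\mu$-almost every drift takes its values in $\{0,e\}$,
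$$w|v|\rho[v]\le j_\mu\cdot e=\theta\rho^*\le\varepsilon\gamma\qquad\text{in }Q_\tau.$$
Wherever $v\ne0$ in $Q_\tau$, we have $|v|=1$ and thus $\gamma\ge(w/\varepsilon)\rho[v]$. Setting $z=\rho[v]-\gamma$, we obtain
$$|v|\rho[v]\le\frac\varepsilon{w-\varepsilon}\,|z|\qquad\text{in }Q_\tau.$$
But $z=K(v\rho[v])$, so (\ref{K}) and Gronwall's inequality give $z=0$ in $Q_\tau$. There, $w\gamma=w\rho[v]\le\rho_\mu=\rho^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{count} shows that (a) implies (b), and (b) clearly implies (c). Assume that (D) fails. By Theorem \ref{comp}(iii), after a permutation of the coordinates, the function $g=\partial_1\log\gamma$ is unbounded at time $T$. Consider $\mathcal G_\theta$ with
$$\theta=\frac tT\,|\tanh g|,\qquad\text{that is,}\qquad b^*=\frac tT\tanh(g)\,e_1.$$
The drift $b^*$ is smooth for $t>0$, and hence so is $\rho^*$. We show that no equilibrium of this game has an atom.

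The function $\log\gamma+|x|^2/4t$ is convex in $x$, being the logarithm of a Laplace transform. Thus $\partial_1g\ge-1/(2t)$, which is the Euclidean Li--Yau--Hamilton inequality. It follows that
\begin{equation}\label{kappa}
\kappa:=\frac{\nabla\cdot(b^*\gamma)}\gamma=\frac tT\Big(\frac{\partial_1g}{\cosh^2g}+g\tanh g\Big)\ge-\frac1{2T}+\frac tT(|g|-1)^+.
\end{equation}
So $e^{t/(2T)}\gamma\in\W$ is a supersolution of the equation for $\rho^*$. The weak maximum principle gives $\rho^*\le e^{1/2}\gamma\le2\gamma$.

Suppose that an equilibrium has an atom of mass $w>0$, and let $\tau=wT/4$. In $Q_\tau$ we have $\theta\rho^*\le(w/2)\gamma$. By Lemma \ref{wait}, the ratio $h=\rho^*/\gamma$ satisfies
\begin{equation}\label{h}
w\le h\le2\qquad\text{in }Q_\tau.
\end{equation}
It solves $\partial_th=\Delta h+(2\nabla\log\gamma-b^*)\cdot\nabla h-\kappa h$. For $y=\gamma h^2$ we deduce that
$$(\partial_t-\Delta)y=\gamma\big(-2|\nabla h|^2-2h\,b^*\cdot\nabla h-2\kappa h^2\big)\le\big(\tfrac12-2\kappa\big)y.$$
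By (\ref{kappa}) and (\ref{h}), with $C_2=10+4/T$,
$$(\partial_t-\Delta)y\le C_2\gamma-\frac{2w^2t}T\,|\partial_1\gamma|\qquad\text{in }Q_\tau.$$
Therefore the two functions
$$y_\pm=y-(4+C_2t)\gamma\pm\frac{w^2t^2}T\,\partial_1\gamma$$
are subsolutions of the heat equation in $Q_\tau$. They are bounded on $[s,\tau]\times\R^d$ for each $s>0$, so $y_\pm(\tau)\le\Gamma(\tau-s)*y_\pm(s)^+$. Since $y\le4\gamma$, we have $\|y_\pm(s)^+\|_{L^1}\le Cs^{3/2}$. Letting $s\to0$ gives $y_\pm(\tau)\le0$, and hence
$$|\partial_1\gamma(\tau)|\le\frac{T(4+C_2\tau)}{w^2\tau^2}\,\gamma(\tau).$$
Convolution with $\Gamma(T-\tau)$ gives the same inequality at time $T$. Thus $g(T)$ is bounded, a contradiction.
\end{proof}

\begin{remark}
Problem (P) has no solution for this game. Indeed, (\ref{dual}) and $p^*(0)=0$ give
$$J(u)=\frac12\int_{Q_T}(\rho^u-\rho^*)^2+\int_{Q_T}\big(L(t,x,u)-f(u)\cdot\nabla p^*\big)\rho^u,$$
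and both terms are nonnegative. If $1_{E_n}\to\theta$ weak$*$, then $J(1_{E_n}e)\to0$. A minimizer would make both terms vanish, and so would define a Dirac equilibrium.

If $\rho_0$ is bounded, then $\rho^*$, $\eta^*$, $p^*(T)$ and $\sup_u|L|$ belong to $L^1\cap L^\infty$. The game then satisfies (H1)--(H5) and (H6)$'$ of \cite{A}, except for the convexity of $v\mapsto L(t,x,|v|^{-1/2}v)$.
\end{remark}

\section{The entropy of the equilibria}

Put $\Ent(\mu)=-\sum_nw_n\log w_n$ if $\mu$ is purely atomic with masses $w_n$, and $\Ent(\mu)=+\infty$ otherwise. For fixed $\rho_0$, define
$$\mathcal E(T)=\sup_{\text{games}}\ \inf_{\text{equilibria }\mu}\Ent(\mu).$$
The geometric weights in (\ref{geo}) have entropy
$$\Phi(\lambda)=-\log\lambda-\frac{1-\lambda}\lambda\log(1-\lambda)\le1-\log\lambda,$$
which is a decreasing function of $\lambda$. By Theorems \ref{count} and \ref{main}, $\mathcal E(T)$ is finite if and only if (D) holds. Let
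$$h_d=\Phi\Big(\frac1{d+1}\Big)=(d+1)\log(d+1)-d\log d.$$

\begin{theorem}\label{entropy}
{\rm(i)} For every $\rho_0$ satisfying {\rm(A1)} and every $T>0$, there is a model game in which no equilibrium has finite support and every equilibrium has entropy at least $h_d$.

{\rm(ii)} For $\rho_0(x)=\prod_{i=1}^d(\pi\cosh x_i)^{-1}$ and every $T>0$, there is a model game in which every atom of every equilibrium has mass at most $1/(1+T)$. In particular, $\mathcal E(T)\ge\log(1+T)$.

{\rm(iii)} If $\log\rho_0$ is $k$-Lipschitz, as it is in {\rm(ii)} with $k=\sqrt d$, then
$$\lim_{T\to0}\mathcal E(T)=h_d,\qquad\mathcal E(T)\le\log(1+T)+C(d,k).$$
\end{theorem}

\begin{proof}
(i) We first produce $d+1$ affinely independent optimal velocities. The function $\varphi(u)=f(u)\cdot e_1=u_1|u|$ has Hessian $\operatorname{diag}(2,1,\dots,1)$ at $\bar u_0=e_1/2$, and $f_u(\bar u_0)$ is invertible. Put $\bar u_i=\bar u_0+\varepsilon e_i$ for $1\le i\le d$. For small $\varepsilon$, $\varphi$ is strictly convex on $S=\conv\{\bar u_0,\dots,\bar u_d\}$, and the points of $V=\{f(\bar u_0),\dots,f(\bar u_d)\}$ are affinely independent. Let $a$ be the affine function equal to $\varphi$ at the vertices of $S$, and set
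$$L_0(u)=a(u)+C\dist(u,S),$$
where $C$ exceeds the Lipschitz constant of $\varphi-a$ on $U_0$. Then $L_0$ is convex and $\varphi\le L_0$ on $U_0$, with equality only at the vertices. So the set of optimal velocities of $(f,L_0)$ at $q=e_1$ is $V$.

Next we choose the costate so that the flux is determined on a set of positive mass. Take an open ball $O$ and a compact totally disconnected set $Z\subset O$ with $\int_Z\rho_0>0$; a suitable compact set of points with irrational coordinates will do. Let $L=\chi(x)L_0(u)$, where $0\le\chi\in C_c^\infty(\R^d)$ equals $1$ on $O$. By Vitali's theorem, almost all of $O\setminus Z$ is covered by disjoint balls $B(x^n,r_n)\subset O\setminus Z$. Let $\psi(x)=\exp(1/(|x|^2-1))$ for $|x|<1$ and $\psi=0$ elsewhere. Put
$$p^*(x)=\chi(x)\,x_1+\sum_nc_n\,\psi\Big(\frac{x-x^n}{r_n}\Big),$$
with $c_n>0$ so small that the series converges in every $C^m$.

Then $\nabla p^*=e_1$ on $Z$. In each ball $B(x^n,r_n)$, the function $\det D^2p^*$ is analytic and nonzero at the center. So $\nabla p^*$ is a local diffeomorphism near almost every point of $O\setminus Z$. The Hamiltonian of $(f,L_0)$ is differentiable outside a null set. Hence $A_{p^*}$ is a singleton almost everywhere in $O\setminus Z$, while $A_{p^*}=V$ on $Z$.

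Let $(b_n)$ be a dense sequence in $\conv V$. Define $b^*=b_n$ on $(T/(n+1),T/n]\times Z$, and let $b^*$ be any selection of $A_{p^*}$ elsewhere. Define $G$ and $G^0$ by (\ref{G}).

It suffices to consider a purely atomic equilibrium $\mu=\sum_nw_n\delta_{v^n}$ with $w_1\ge w_2\ge\dots\ge0$. By Lemma \ref{design}, for almost every $t$ the field $\zeta=(j_\mu-b^*\rho^*)(t)$ is divergence free and vanishes in $O\setminus Z$. Let $Z'$ be relatively open and closed in $Z$. Choose $\omega\in C_c^\infty(O)$ equal to $1$ near $Z'$ and to $0$ near $Z\setminus Z'$. Testing with $x_i\omega$, $1\le i\le d$, gives $\int_{Z'}\zeta=0$. The sets $Z'$ form an algebra generating the Borel subsets of $Z$, so $\zeta=0$ on $Z$. Consequently
$$\Big|b^*-\sum_nw_nv^n\Big|\,\rho^*\le\sum_nw_n\big|\rho[v^n]-\rho^*\big|\qquad\text{in }(0,T)\times Z.$$
By (\ref{mild}), $\|\rho[v](t)-\gamma(t)\|_{L^1}\le C\sqrt t$ for all $v\in\B$, and $\int_Z\rho^*(t)\to\int_Z\rho_0>0$ as $t\to0$. Integrating over $Z$, we see that the distance from $b_n$ to the compact set
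$$\Sigma=\Big\{\sum_mw_ma_m;\ a_m\in V\Big\}$$
tends to $0$. Hence $\Sigma=\conv V$. By affine independence, every probability vector with $d+1$ entries can be obtained by dividing the weights $w_m$ into $d+1$ classes.

Put $s_n=\sum_{m\ge n}w_m$, and let $w_n>0$. For $0<\tau<\min\{w_n,1/d\}$, consider the vector $(1-d\tau,\tau,\dots,\tau)$. Its last $d$ classes contain only indices $m>n$, so $d\tau\le s_{n+1}$. Since $s_{n+1}<1$, this gives $dw_n\le s_{n+1}$, that is, $w_n/s_n\le1/(d+1)$. In particular $w_{n+1}>0$, so the support is infinite. The chain rule for entropy now gives
$$\Ent(\mu)\ge\sum_nw_n\,\Phi(w_n/s_n)\ge h_d.$$

(ii) Here $|\partial_1\rho_0|\le\rho_0$ and $\partial_1^2\rho_0=(1-2\cosh^{-2}x_1)\rho_0$. Thus $|\partial_1\gamma|\le\gamma$ and $\partial_1^2\gamma\le\gamma$. Put $\varepsilon=1/(1+T)$ and
$$\rho^*=\gamma-\varepsilon t\,\partial_1^2\gamma\ \ge\ (1-\varepsilon T)\gamma=\varepsilon\gamma.$$
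Then $(\partial_t-\Delta)\rho^*=-\partial_1(\varepsilon\partial_1\gamma)$. So $\rho^*=\rho[\theta e]$ with $\theta=\varepsilon|\partial_1\gamma|/\rho^*\in[0,1]$, and $\theta\rho^*\le\varepsilon\gamma$ in $Q_T$.

If an equilibrium of $\mathcal G_\theta$ had an atom of mass $w>\varepsilon$, Lemma \ref{wait} and continuity would give $\rho^*(T)\ge w\gamma(T)$. However, both $\rho_0$ and $\rho_0\cosh^{-2}x_1$ are log-Lipschitz, so
$$\frac{\rho^*(T)}{\gamma(T)}=\varepsilon+2\varepsilon T\,\frac{\Gamma(T)*(\rho_0\cosh^{-2}x_1)}{\gamma(T)}\le\varepsilon+\frac{C_T}{\cosh^2x_1}.$$
Letting $x_1\to+\infty$ gives a contradiction.

(iii) By (i) and Theorem \ref{count},
$$h_d\le\mathcal E(T)\le\min\Big\{\Phi\Big(\frac1{(d+1)M_T}\Big),\ \Phi\Big(\frac{c_0}{1+T}\Big)\Big\}.$$
We conclude using $M_T\to1$ and $\Phi(\lambda)\le1-\log\lambda$.
\end{proof}

\section{Final comments}

For the density in Theorem \ref{entropy}(ii), the largest fraction of the population that can be guaranteed to share one feedback has exact order $1/(1+T)$, by Theorem \ref{count}. For a Gaussian density this fraction is zero at every horizon.

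\begin{remark}
System (\ref{mfg}) uses the maximum condition, as does \cite[Theorem 5.1]{A}. Theorem 3.1 of \cite{A} states the first order condition $f_u^T\nabla p\in L_u$, which is weaker. In the games $\mathcal G_\theta$, the feedback $u\equiv0$ satisfies it for every $p$, because $f_u(0)=0$ and $0$ minimizes $L$. In the game of Theorem \ref{main}, this feedback is neither an equilibrium nor a solution of (P).
\end{remark}

\begin{remark}
The upper bounds are proved for Brownian noise only, and we do not claim them for the variable diffusion matrices of \cite{A}. The lower bounds use costs that depend on $(t,x)$. They also use the independence of the chosen feedback from $X(0)$, which makes every group start from the density $\rho_0$. They do not cover strategies that remember the initial position or the past trajectory.
\end{remark}

\end{document}
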